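\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\DeclareMathOperator{\Var}{Var}

\title{One constant for all observations: Exact stability of the symmetric InfoNCE loss for simulation-based inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simulation-based inference often proceeds by learning the likelihood-to-evidence ratio from simulated pairs of parameters and data. The Embed and Emulate method of Jiang, Lu and Willett does so with the symmetric InfoNCE loss. Their main theorem states that the ratio is recovered up to a single constant, independent of the data, provided that the batch is infinite, the model is exactly correct, and the loss is exactly minimized. This paper removes all three conditions. For every joint law with a density ratio, every batch size $M\ge2$, and every score, bounded or not, we prove that the excess loss is at least $\lambda_M$ times a Huber-type error of the log-ratio, normalized by one constant. The factor $\lambda_M$ is a spectral gap of the true law, and it is best possible for each law and each $M$. At infinite batch size it equals $1-\rho$, where $\rho$ is the maximal correlation between parameters and data. We also determine the stability constant of the posterior normalizer to within an additive $1$, and characterize the laws for which every minimizing sequence recovers the ratio. In the von Mises--Fisher model at temperature $\tau$, the infinite-batch stability constants grow at most linearly in $1/\tau$.
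\end{abstract}

{\small\noindent\textbf{Keywords:} simulation-based inference, contrastive learning, self-normalization, maximal correlation, spectral gap}

\section{Introduction}
Many scientific models can be simulated but have no tractable likelihood. Ratio estimation methods fit such models by learning a score $s(\phi,y)$ that separates matched pairs of parameters $\phi$ and data $y$ from unmatched ones. The usual one-sided contrastive loss determines the score only up to an arbitrary function of $y$. The learned ratio therefore carries an unknown factor $C(y)$, which must be recomputed for each observation and obstructs standard diagnostics \cite{MC,MWF}.

The Embed and Emulate (E\&E) method of Jiang, Lu and Willett \cite{JLW} uses the symmetric InfoNCE loss \cite{Oord,CLIP} instead. Their Theorem~1 shows that the infinite-batch excess loss bounds the Kullback--Leibler (KL) error of the posterior. It also shows that, in a realizable model, every global minimizer satisfies $e^{s}/C^*=r$, where $r$ is the true ratio and $C^*$ is one number. The first conclusion holds for the one-sided loss as well. The second is the benefit of symmetry.

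The second conclusion does not say what happens to a trained network, which sees finite batches, is at best approximately correct, and is not exactly optimal. Nor does it extend by a uniform continuity argument. In Section~\ref{sec:examples}, an exact minimizer has excess loss at most $2e^{-2/\tau}$, while its normalizers at two observations differ by an arbitrarily large factor.

In this work, we find the quantity that governs this behavior. The Hessian of the loss at the true ratio is the Dirichlet form of a Markov chain that resamples the parameters or the data. We show that its spectral gap controls the error of \emph{every} score, however far from the truth, with no loss in the constant.

\subsection{Contributions}
\begin{enumerate}
\item We replace the recovery statement of \cite[Theorem~1]{JLW} by an inequality valid for all scores and all batch sizes, without realizability. Its constant is optimal for each individual law (Theorem~\ref{thm:main}).
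\item We bound the fluctuations of $\log C(y)$ by $2/(1-\rho^2)$ times the infinite-batch excess loss. For no law can this constant be lowered by more than $1$ (Theorem~\ref{thm:norm}).
\item We show that all minimizing sequences recover the ratio up to one constant if and only if the law is indecomposable (Theorem~\ref{thm:weak}).
\item Under the realizability assumption of \cite{JLW}, we bound the posterior error and the variation of the normalizer together, in KL divergence. The constant is optimal within a factor of $4$ for every batch size, and asymptotically optimal as the batch grows (Theorem~\ref{thm:real}).
\end{enumerate}

\subsection{Related work}
\textbf{Guarantees for contrastive losses.}
Exact minimizers at finite batch size are well understood \cite{Oord,MC}; for the symmetric loss see \cite[Lemma~1]{Oko}. The closest result on near-minimizers is by Oko, Lin, Cai and Mei \cite[Proposition~1]{Oko}. If $r$ and $e^s$ lie in $[1/c_1,c_1]$, they bound the two conditional KL errors by $1+\mathrm{poly}(c_1)/M$ times the excess loss. Related results concern sufficiency \cite{LM}, additive finite-batch errors \cite{Whiteley}, and retrieval \cite{Li}. These bounds measure error after normalizing or ranking separately for each observation. To our knowledge, none of them quantifies the single-constant conclusion. Stellwag et al.\ \cite{SigMI} do control the log-ratio itself, but for the sigmoid loss, which is not invariant under shifts of the score.

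\medskip\noindent\textbf{Functional inequalities.}
The infinite-batch symmetric loss is a two-block pseudolikelihood. Koehler, Heckett and Risteski \cite{KHR} observed that approximate tensorization of entropy for the \emph{fitted} law turns excess pseudolikelihood into a joint KL bound. They also related the Poincar\'e constant of the true law to the asymptotic efficiency of score matching. Tensorization constants under weak dependence appear in \cite{CS,GP}. For E\&E models, the best constant that depends only on the temperature is $(1+e^{2/\tau})/2$. The constant in our main theorem depends only on the \emph{true} law and the batch size.

Our proof applies a Poincar\'e inequality after a nonlinear change of variable, as in Matou\v{s}ek's extrapolation argument \cite{Mat}. Global lower bounds from a Hessian, involving the function $e^{-t}-1+t$, also appear in Bach's self-concordant analysis \cite{Bach}, where they depend on a uniform bound for the perturbation. The link between two-block Gibbs samplers and maximal correlation is classical \cite{LWK}. The factor $\gamma_M$ below is the minorization constant of Andrieu, Lee and Vihola \cite{ALV} for iterated importance resampling.

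\section{Problem setup}
Let $\Phi$ and $\cY$ be Borel subsets of Euclidean spaces. Let $p$ be the joint law of $(\phi,y)\in\Phi\times\cY$, with prior $\mu$ and data marginal $\nu$, neither of them a point mass. We assume throughout that $p$ has a density $r$ with respect to $\mu\otimes\nu$. Expectations of functions of $(\phi,y)$ are under $p$, and $\iint$ denotes integration against $\mu\otimes\nu$.

A \emph{score} is a measurable function $s:\Phi\times\cY\to[-\infty,\infty)$ that is finite wherever $r>0$. An \emph{E\&E score} at temperature $\tau$ has the form $s=f(y)\cdot g(\phi)/\tau$, where $f$ and $g$ take values in the unit sphere $\mathbb S^{n-1}$. Define
\[
C(y)=\int e^{s(\phi,y)}\,d\mu(\phi),\qquad C'(\phi)=\int e^{s(\phi,y)}\,d\nu(y),\qquad Z=\iint e^s .
\]
When these are finite, the model posterior, likelihood and joint law are $\hat q(\cdot\mid y)=e^s\mu/C(y)$, $\hat q(\cdot\mid\phi)=e^s\nu/C'(\phi)$ and $q_s=e^s(\mu\otimes\nu)/Z$.

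For $M\ge2$ independent pairs $(\phi_i,y_i)\sim p$, the expected symmetric InfoNCE loss is
\[
L_M(s)=-\E\log\frac{e^{s(\phi_1,y_1)}}{\sum_{j=1}^M e^{s(\phi_j,y_1)}}-\E\log\frac{e^{s(\phi_1,y_1)}}{\sum_{j=1}^M e^{s(\phi_1,y_j)}},
\]
and the excess loss is $\Delta_M(s)=L_M(s)-L_M(\log r)$. For $M=\infty$ we put
\[
\Delta_\infty(s)=\underbrace{\E\,\KL\big(p(\cdot\mid y)\,\|\,\hat q(\cdot\mid y)\big)}_{K_{\rm post}}+\E\,\KL\big(p(\cdot\mid\phi)\,\|\,\hat q(\cdot\mid\phi)\big),
\]
with value $+\infty$ if $C$ or $C'$ is infinite with positive probability. For E\&E scores this is the quantity $\overline L_{\rm sym}+2I(\phi,y)$ of \cite[Appendix~B.2]{JLW}. Unless stated otherwise, $M$ ranges over $\{2,3,\dots,\infty\}$.

The hypothesis of \cite[Theorem~1]{JLW} implies the following condition. We use it only where we say so.

\begin{assumption}\label{ass}
Up to an additive constant, $\log r$ is an E\&E score at temperature $\tau$.
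\end{assumption}

\section{Proposed approach}
\subsection{Measuring the ratio error with a single constant}
Write $\xi=s-\log r$ for the error of the score, and set $\xi=0$ where $r=0$. The conclusion of \cite{JLW} is that $\xi$ is constant. For a real random variable $X$, we measure the distance from a constant by
\[
\Psi(X)=\inf_{c\in\mathbb R}\E\,\psi(X-c),\qquad \psi(x)=\frac{e^{-2|x|}-1+2|x|}{4}.
\]
The function $\psi$ is even and convex. It equals $x^2/2+O(|x|^3)$ near zero and grows like $|x|/2$. Since $e^{-z}\ge(2-z)/(2+z)$ for $z\ge0$,
\begin{equation}\label{eq:psi}
\psi(x)\ge\frac{x^2}{2(1+|x|)} .
\end{equation}
Thus $\Psi(\xi)$ compares $e^{s}/C^*$ with $r$ on the logarithmic scale, using the same $C^*=e^c$ for all parameters and observations.

\subsection{Viewing the curvature of the loss as a spectral gap}
Let $w\ge0$ and $h$ be functions on $\Phi\times\cY$. A \emph{row batch} consists of independent variables $y\sim\nu$ and $\phi_1,\dots,\phi_M\sim\mu$, and we write $w_i=w(\phi_i,y)$ and $h_i=h(\phi_i,y)$. A \emph{column batch} is defined by exchanging the two spaces. Put
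\begin{align*}
\cE_M(w,h)&=\frac1M\,\E_{\rm row}\min_c\sum_{i=1}^M w_i(h_i-c)^2+\frac1M\,\E_{\rm col}\min_c\sum_{i=1}^M w_i(h_i-c)^2\qquad(M<\infty),\\
\cE_\infty(w,h)&=\int\Big[\min_c\int w(h-c)^2d\mu\Big]d\nu+\int\Big[\min_c\int w(h-c)^2d\nu\Big]d\mu .
\end{align*}
In particular, $\cE_\infty(r,h)=\E\Var(h\mid y)+\E\Var(h\mid\phi)$. Define
\[
\lambda_M=\inf\Big\{\frac{\cE_M(r,h)}{\Var(h)}:h\in L^2(p),\ \Var(h)>0\Big\}.
\]
This number depends only on $p$ and $M$. We compare it with the maximal correlation $\rho$, the supremum of $\E[a(\phi)b(y)]$ over functions $a,b$ of mean zero and variance one. Equivalently, $1/(1-\rho^2)$ is the largest factor by which observing $y$ reduces the expected variance of a function of $\phi$. Finally, for $B\ge1$ let
\[
\gamma_M(B)=\frac{M-1}{2B+M-2}\quad(M<\infty),\qquad\gamma_\infty(B)=1 .
\]

\section{Stable ratio estimation using the symmetric loss}
This section states our results. All proofs are in Appendix~\ref{app}.

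\subsection{Recovering the ratio from a near-minimizer}
Our main result says that the curvature at the optimum is the exact global stability constant. We use the convention $0\cdot\infty=0$.

\begin{theorem}\label{thm:main}
For every law $p$, every batch size $M$, and every score $s$,
\begin{equation}\label{eq:main}
\lambda_M\,\Psi(s-\log r)\le\Delta_M(s).
\end{equation}
For each $p$ and $M$, the inequality fails if $\lambda_M$ is replaced by a larger number. If Assumption~\ref{ass} holds at some temperature $\tau'>\tau$, it then fails already for E\&E scores at temperature $\tau$, in a sufficiently large dimension.
\end{theorem}

The gap can be estimated from two familiar features of the simulator.

\begin{proposition}\label{prop:gap}
We have $\lambda_\infty=1-\rho$. If $M<\infty$ and $B=\operatorname{ess\,sup}r\in[1,\infty]$, then
\[
\gamma_M(B)(1-\rho)\le\lambda_M\le\min\Big\{1-\rho,\ \frac{2(M-1)}{B-1}\Big\}.
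\]
\end{proposition}

A linear error bound therefore exists at infinite batch size exactly when $\rho<1$. At finite batch size it exists exactly when, in addition, $r$ is bounded. For misspecified models we obtain an oracle inequality.

\begin{corollary}\label{cor:oracle}
Let $\mathcal S$ be any class of bounded scores, and suppose $\Delta_M(\hat s)\le\inf_{\mathcal S}\Delta_M+\eta$. Then
\[
\lambda_M\,\Psi(\hat s-\log r)\le2\inf_{s\in\mathcal S}\KL(p\,\|\,q_s)+\eta .
\]
\end{corollary}

In the setting of \cite{JLW}, the right side is zero, and $\lambda_M>0$ by Theorem~\ref{thm:real} below. Their conclusion $e^{\hat s}/C^*=r$ is this special case. The next statement explains why we measure error by $\Psi$.

\begin{proposition}\label{prop:gauge}
\begin{enumerate}[(i)]
\item Suppose \eqref{eq:main} holds for $M=\infty$ and all $p,s$ with $\psi$ replaced by an even convex function $\tilde\psi\ge0$ that vanishes exactly at zero. Then $\tilde\psi\le2\psi$.
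\item If $\mu$ and $\nu$ have no atoms, then for no $M$ is there a finite $\Lambda$, even depending on $p$, such that $\KL(p\,\|\,q_s)\le\Lambda\Delta_M(s)$ for all scores with $Z<\infty$.
\end{enumerate}
\end{proposition}

\subsection{Controlling the normalization factor}
We next turn to $C(y)$, whose near-constancy is observed experimentally in \cite{JLW}.

\begin{theorem}\label{thm:norm}
\begin{enumerate}[(i)]
\item If $\rho<1$ and $\Delta_\infty(s)<\infty$, there is a constant $C^*>0$ such that
\begin{gather}
\E\,\psi\Big(\log\frac{C(y)}{C^*}\Big)\le\frac{2}{1-\rho^2}\,\Delta_\infty(s),\label{eq:norm}\\
\E\min\Big\{1,\Big(\int\big|e^{s}/C^*-r\big|\,d\mu\Big)^2\Big\}\le\frac{36}{1-\rho^2}\,\Delta_\infty(s).\label{eq:post}
\end{gather}
\item For every $p$ with $\rho<1$, the best constant in \eqref{eq:norm} is at least $2/(1-\rho^2)-1$. If $\rho=1$, no finite constant works.
\item If $M<\infty$, $\lambda_M>0$ and $\Delta_M(s)<\infty$, there is $C^*>0$ such that, over a training batch,
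\[
\E\,\psi\Big(\log\frac{\sum_je^{s(\phi_j,y_1)}}{C^*\sum_jr(\phi_j,y_1)}\Big)\le\big(1+\lambda_M^{-1/2}\big)^2\Delta_M(s).
\]
\end{enumerate}
\end{theorem}

By \eqref{eq:post}, a small excess loss makes $e^s\mu/C^*$ close to the true posterior for most observations, without any normalization at inference time.

\subsection{Unbounded ratios and decomposable simulators}
When $\lambda_M=0$, recovery may still occur at a slower rate. Call $p$ \emph{decomposable} if there are sets $A\subset\Phi$ and $A'\subset\cY$ with $0<\mu(A)<1$ and $\mathbf 1_A(\phi)=\mathbf 1_{A'}(y)$ almost surely. This means that the data answer some nontrivial question about the parameters without error.

\begin{theorem}\label{thm:weak}
\begin{enumerate}[(i)]
\item For every $p$, $M$, $s$ and every $B\in[1,\infty)$,
\[
(1-\rho)\inf_c\E\min\{\psi(\xi-c),\tfrac12\}\le\frac{\Delta_M(s)}{\gamma_M(B)}+4\,p(r>B).
\]
\item If $p$ is indecomposable and $\Delta_{M_j}(s_j)\to0$ for some batch sizes $M_j$, then there are constants $c_j$ such that $s_j-c_j\to\log r$ in $p$-probability.
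\item If $p$ is decomposable, there is a score with $\Psi(\xi)>0$ and $\Delta_M(s)=0$ for all $M$.
\end{enumerate}
\end{theorem}

\subsection{Returning to the realizable case}
Under Assumption~\ref{ass}, the gap is bounded below in terms of the temperature alone. For E\&E scores we can then also use the joint KL divergence. Put
\[
R=e^{2/\tau},\qquad\Gamma_M=\min\Big\{2R,\ \frac{R+1}{2}\Big(1+\frac{2}{\sqrt{M-1}}\Big)^2\Big\}.
\]

\begin{theorem}\label{thm:real}
Under Assumption~\ref{ass}, $\lambda_M\ge1/\Gamma_M$, and every E\&E score at temperature $\tau$ satisfies
\begin{equation}\label{eq:real}
K_{\rm post}+\big[\log\E\,C(y)-\E\log C(y)\big]=\KL(p\,\|\,q_s)\le\Gamma_M\,\Delta_M(s).
\end{equation}
For every $M$ and every $n\ge5$, neither bound holds in general with a constant below $(R+1)/2$ in place of $\Gamma_M$.
\end{theorem}

The bracket is nonnegative and vanishes exactly when $C(y)$ is almost surely constant. For $M=\infty$, \eqref{eq:real} is a tensorization inequality of the kind studied in \cite{CS,GP}, and we do not claim that case as new. The new point is that a batch of two already achieves this worst-case constant within a factor of $4$, at every temperature.

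\section{Examples}\label{sec:examples}
\textbf{The von Mises--Fisher model.}
In \cite[Section~4.3]{JLW}, $r\propto e^{\kappa f(y)\cdot g(\phi)}$ with $\kappa=1/\tau$. The variable $f(y)$ is uniform on $\mathbb S^{n-1}$, $n\ge2$, and has a von Mises--Fisher law centered at $g(\phi)$ given $\phi$. By the Funk--Hecke formula, this kernel multiplies spherical harmonics of degree $k$ by $I_{k+n/2-1}(\kappa)/I_{n/2-1}(\kappa)$, where $I_\alpha$ is the modified Bessel function. These numbers are positive, so $g(\phi)$ is also uniform. They decrease in $k$, and $r$ depends only on $(f,g)$, so $\rho=I_{n/2}(\kappa)/I_{n/2-1}(\kappa)$.

Amos \cite{Amos} proved that $I_{\alpha+1}(\kappa)/I_\alpha(\kappa)\le\kappa/\big(\alpha+\frac12+\sqrt{\kappa^2+(\alpha+\frac12)^2}\big)$ for $\alpha\ge0$. Hence $\rho\le\kappa/(\kappa+\frac{n-1}{2})$, and every score satisfies
\[
\Psi(s-\log r)\le\Big(1+\frac{2}{(n-1)\tau}\Big)\Delta_\infty(s).
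\]
For $n=128$ and $\tau=0.01$, this constant is below $2.6$. The constant $\Gamma_\infty$, which uses the temperature alone, exceeds $e^{199}$.

\medskip\noindent\textbf{An exact minimizer that does not self-normalize.}
Let $\phi=y\in\{1,2\}$ with probabilities $\mu_1\ne\mu_2$, so that $\rho=1$. Writing $y'$ for the point other than $y$,
\[
K_{\rm post}=\sum_y\mu_y\log\Big(1+\frac{\mu_{y'}}{\mu_y}\,e^{s(y',y)-s(y,y)}\Big),
\]
and the other half of $\Delta_\infty$ is symmetric. Among E\&E scores, the unique minimizer equals $1/\tau$ on the diagonal and $-1/\tau$ elsewhere; antipodal embeddings attain it. It has $\Delta_\infty\le2/R$. However, $C(1)/C(2)=(\mu_1R+\mu_2)/(\mu_2R+\mu_1)$ tends to $\mu_1/\mu_2$ as $\tau\to0$.

\section{Discussion}
The symmetric loss ties the normalizers of two observations together through parameters that could have produced both. Theorem~\ref{thm:main} shows that the strength of this tie is exactly a spectral gap. Self-normalization is therefore weakest for very informative simulators, and it can fail altogether once some feature of the parameters is observed without error.

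Our results concern the population loss, and they say nothing about sample size or the success of optimization. Any bound on the excess loss of a trained model can be inserted into them. Two constants remain undetermined: the one in \eqref{eq:norm}, which we know to within an additive $1$, and the one in \eqref{eq:real} at finite $M$, which we know to within a factor of $4$.

\appendix
\section{Theoretical proofs}\label{app}
Each of $\Delta_M$ and $\cE_M$ is the sum of a row part and a column part. We treat rows, since columns are identical. We write $q=e^s$, $\|\cdot\|$ for the $L^2$ norm, and
\[
\ell(z)=e^z-1-z,\qquad d(a,b)=a\log(a/b)-a+b,\qquad V(w,h)=\min_c\iint w(h-c)^2 .
\]
The form $\cE_M(w,h)$ is nondecreasing and homogeneous of degree one in $w$. Restricting the choice of $c$ gives $\cE_M\le\cE_\infty\le2V$. In particular, the seminorm $\cE_M(r,\cdot)^{1/2}$ is continuous on $L^2(p)$.

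\subsection{Comparing the loss with its Hessian}
\begin{lemma}\label{lem:batch}
For $M<\infty$, the row part of $\Delta_M(s)$ equals $M^{-1}\E_{\rm row}J$, where
\begin{equation}\label{eq:J}
J=\sum_{i:\,r_i>0}r_i\log\frac{r_i/\sum_jr_j}{q_i/\sum_jq_j}=\sum_id(r_i,q_i)-d\Big(\sum_ir_i,\sum_iq_i\Big)\ge0 .
\end{equation}
Moreover $\Delta_M\le\Delta_\infty$, and $\Delta_\infty(s)\le2\KL(p\,\|\,q_s)$ if $Z<\infty$.
\end{lemma}
\begin{proof}
In a training batch, $(y_1,\phi_1,\dots,\phi_M)$ has density $r_1$ with respect to a row batch. By symmetry in the indices, the row part of $L_M(s)$ is $-M^{-1}\E_{\rm row}\sum_ir_i\log(q_i/\sum_jq_j)$. For $q=r$ it is at most $\log M$, which bounds the entropy of a law on $M$ points. We may therefore subtract, and this gives \eqref{eq:J}.

To prove $\Delta_M\le\Delta_\infty$, assume $\Delta_\infty<\infty$. The value of $J$ is unchanged when $q$ is replaced by $q/C(y)$. Make this replacement and drop the last term in \eqref{eq:J}, using $d\ge0$. The row part is then at most $\iint d(r,q/C)=K_{\rm post}$. Finally, $K_{\rm post}\le\KL(p\,\|\,q_s)$ by the chain rule.
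\end{proof}

The next lemma gives the change of variable on which the argument rests. Define
\[
T(x)=\operatorname{sign}(x)\sqrt{2\psi(x)},\qquad T_k=\max\{-k,\min\{T,k\}\}\quad(k=1,2,\dots).
\]

\begin{lemma}\label{lem:T}
For all real $x,x'$, we have $(T(x)-T(x'))^2\le2\ell(x-x')$. The same holds for each $T_k$.
\end{lemma}
\begin{proof}
For $z\ge0$ put $F(z)=\ell(-z)$ and $G(z)=\sqrt{2F(z)}$, so that $T(x)=\operatorname{sign}(x)\,G(2|x|)/2$. The function $(F')^2-2FF''$ vanishes at zero and has derivative $-2FF'''=2Fe^{-z}\ge0$. It is thus nonnegative, which means that $G$ is concave. Also $G$ is increasing and $G(0)=0$, so $G$ is subadditive.

For $a,b\ge0$, concavity gives $\frac12(G(2a)+G(2b))\le G(a+b)$. For $a\ge b\ge0$, subadditivity gives $\frac12(G(2a)-G(2b))\le\frac12G(2a-2b)\le G(a-b)$. These two cases cover arguments of opposite and of equal sign, so $|T(x)-T(x')|\le G(|x-x'|)$. It remains to note that $\ell(-|z|)\le\ell(z)$, because $\sinh|z|\ge|z|$. Truncation does not increase differences.
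\end{proof}

\begin{lemma}\label{lem:key}
For all $M$, $s$, $k$ and $c\in\mathbb R$, we have $\cE_M\big(r,T_k(\xi-c)\big)\le2\Delta_M(s)$.
\end{lemma}
\begin{proof}
Let $M<\infty$. Batches with $\sum_ir_i=0$ contribute zero to both sides. For any other batch, $m=\log(\sum_iq_i/\sum_ir_i)$ is finite and $J=\sum_ir_i(m-\xi_i)$. Since $r_ie^{\xi_i}\le q_i$, we have $\sum_ir_i(e^{\xi_i-m}-1)\le0$. Adding this quantity to $J$ and using Lemma~\ref{lem:T},
\begin{equation}\label{eq:Jlow}
J\ge\sum_ir_i\,\ell(\xi_i-m)\ge\frac12\sum_ir_i\big(T_k(\xi_i-c)-T_k(m-c)\big)^2 .
\end{equation}
The number $T_k(m-c)$ does not depend on $i$. So the last sum is at least the minimum in the definition of $\cE_M$, and we take expectations.

For $M=\infty$, assume $\Delta_\infty<\infty$, and put $u=\log C(y)$ and $v=\log C'(\phi)$. Then $K_{\rm post}=\E[u-\xi]$ and $\E e^{\xi-u}\le1$, and likewise for $v$. Thus
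\begin{equation}\label{eq:inflow}
\Delta_\infty\ge\E\,\ell(\xi-u)+\E\,\ell(\xi-v)\ge\tfrac12\|H-U\|^2+\tfrac12\|H-W\|^2,
\end{equation}
where $H=T_k(\xi-c)$, $U=T_k(u-c)$ and $W=T_k(v-c)$. As $U$ depends only on $y$ and $W$ only on $\phi$, the right side is at least $\frac12\cE_\infty(r,H)$.
\end{proof}

\begin{lemma}\label{lem:center}
Let $X$ be a real random variable. For each $k$ there is $c_k$ with $\E\,T_k(X-c_k)=0$. If $\Var T_k(X-c)\le2A<\infty$ for all $k$ and $c$, then $\E\,\psi(X-c^*)\le A$ for some $c^*$.
\end{lemma}
\begin{proof}
The function $c\mapsto\E\,T_k(X-c)$ is continuous, with limits $k$ at $-\infty$ and $-k$ at $+\infty$. This gives $c_k$. The hypothesis now yields $\E\min\{2\psi(X-c_k),k^2\}\le2A$. If $|c_k|\to\infty$ along a subsequence, the integrand would tend to infinity everywhere, contradicting Fatou's lemma. So a subsequence converges to some $c^*$, and Fatou's lemma gives the claim.
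\end{proof}

\subsection{Recovering the ratio from a near-minimizer}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\lambda_M>0$ and $\Delta_M<\infty$ for the inequality. By Lemma~\ref{lem:key} and the definition of $\lambda_M$, we have $\Var T_k(\xi-c)\le2\Delta_M/\lambda_M$ for all $k,c$. Lemma~\ref{lem:center} proves \eqref{eq:main}.

For optimality, let $h$ be bounded and $s_\varepsilon=\log r+\varepsilon h$ with $\varepsilon\downarrow0$. In a batch with $\sum_jr_j>0$, put $\pi_i=r_i/\sum_jr_j$. Then
\[
J=\Big(\sum_ir_i\Big)\Big[\log\sum_i\pi_ie^{\varepsilon h_i}-\varepsilon\sum_i\pi_ih_i\Big]=\Big(\sum_ir_i\Big)\Big[\frac{\varepsilon^2}{2}\Var_\pi(h)+O(\varepsilon^3)\Big],
\]
uniformly over batches. For $M=\infty$ the same expansion holds with $\pi=p(\cdot\mid y)$. In $\Psi(\varepsilon h)$ we may restrict to $|c|\le\varepsilon\sup|h|$. Therefore
\begin{equation}\label{eq:local}
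\Delta_M(s_\varepsilon)=\frac{\varepsilon^2}{2}\cE_M(r,h)+O(\varepsilon^3),\qquad\Psi(\varepsilon h)=\frac{\varepsilon^2}{2}\Var(h)+O(\varepsilon^3).
\end{equation}
Functions $h=a(\phi)\cdot b(y)$, with $a,b$ bounded and $\mathbb R^k$-valued for some $k$, are dense in $L^2(p)$. By continuity of $\cE_M$, their quotients $\cE_M(r,h)/\Var(h)$ come arbitrarily close to $\lambda_M$. This proves optimality.

Finally, suppose $\log r=f^*\cdot g^*/\tau'+\text{const}$ with $f^*,g^*\in\mathbb S^{n-1}$, and let $t=\tau/\tau'<1$. For such an $h$ and small $\varepsilon$, define
\begin{equation}\label{eq:pad}
f=\big(\sqrt t f^*,\sqrt{\tau\varepsilon}\,b,\sqrt{1-t-\tau\varepsilon|b|^2},0\big),\qquad
g=\big(\sqrt t g^*,\sqrt{\tau\varepsilon}\,a,0,\sqrt{1-t-\tau\varepsilon|a|^2}\big).
\end{equation}
These are unit vectors in $\mathbb R^{n+k+2}$, and $f\cdot g/\tau=s_\varepsilon+\text{const}$.
\end{proof}

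\begin{lemma}\label{lem:finite}
Let $B\in[1,\infty)$. If $r\le B$, then $\cE_M(r,h)\ge\gamma_M(B)\,\cE_\infty(r,h)$ for $h\in L^2(p)$. For arbitrary $r$ and $|h|\le1$,
\begin{equation}\label{eq:tail}
\cE_\infty(r,h)\le\cE_M(r,h)/\gamma_M(B)+8\,p(r>B).
\end{equation}
\end{lemma}
\begin{proof}
Only $M<\infty$ needs proof. Fix $y$, and suppose $0\le w\le B$ and $\int w\,d\mu\le1$. Use the identity $\min_c\sum_iw_i(h_i-c)^2=\sum_{i<j}w_iw_j(h_i-h_j)^2/\sum_lw_l$, with $0/0=0$. Taking expectations over $\phi_1,\dots,\phi_M$,
\begin{equation}\label{eq:pair}
\frac1M\E\min_c\sum_iw_i(h_i-c)^2=\frac{M-1}{2}\,\E\frac{w_1w_2(h_1-h_2)^2}{\sum_lw_l}\ge\frac{\gamma_M(B)}{2}\,\E\big[w_1w_2(h_1-h_2)^2\big].
\end{equation}
The last step uses $w_1+w_2\le2B$ and Jensen's inequality for $\sum_{l\ge3}w_l$. For $w=r$, the right side is $\gamma_M(B)\Var(h\mid y)$. This gives the first claim.

In general, take $w=\min\{r,B\}$ and $m=\int w\,d\mu$. Then
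\[
\Var(h\mid y)-\tfrac12\E\big[w_1w_2(h_1-h_2)^2\big]\le2\,\E[r_1r_2-w_1w_2]=2(1-m^2)\le4(1-m).
\]
The $\nu$-average of $1-m$ is at most $p(r>B)$. Add rows and columns, and use $\cE_M(w,h)\le\cE_M(r,h)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
We include the classical computation of $\lambda_\infty$. For $h$ of mean zero, let $a=\E[h\mid\phi]$, $b=\E[h\mid y]$ and $S=\|a\|^2+\|b\|^2$. Then $S=\E[h(a+b)]\le\|h\|\sqrt{(1+\rho)S}$. Consequently
\begin{equation}\label{eq:gibbs}
\E\Var(h\mid y)+\E\Var(h\mid\phi)=2\|h\|^2-S\ge(1-\rho)\Var(h).
\end{equation}
Conversely, let $a(\phi),b(y)$ have mean zero, variance one and correlation $\rho'\ge0$. Linear prediction gives
\begin{equation}\label{eq:pred}
\E\Var(a\mid y)\le1-\rho'^2,\qquad\E\Var(b\mid\phi)\le1-\rho'^2 .
\end{equation}
Since $\Var(a+b)=2+2\rho'$, testing with $a+b$ gives $\lambda_\infty\le1-\rho'$. Thus $\lambda_\infty=1-\rho$.

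The lower bound on $\lambda_M$ follows from Lemma~\ref{lem:finite}, and $\lambda_M\le\lambda_\infty$ follows from $\cE_M\le\cE_\infty$. For the remaining bound, fix $1<t<B$. The set $\{r>t\}$ contains a set $A$ with $0<p(A)\le1/t$. This is clear if it contains no atom of $p$. If it contains an atom $x=(\phi,y)$, take $A=\{x\}$ and use $p(x)^2\le\mu(\phi)\nu(y)=p(x)/r(x)$. For $h=\mathbf 1_A$, the pair identity gives
\[
\min_c\sum_ir_i(h_i-c)^2\le\frac1t\sum_ir_ih_i\sum_{j\ne i}r_j .
\]
Hence $\cE_M(r,h)\le2(M-1)p(A)/t$, while $\Var(h)\ge p(A)(1-1/t)$. So $\lambda_M\le2(M-1)/(t-1)$, and we let $t\uparrow B$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:oracle}]
Combine Theorem~\ref{thm:main} with $\Delta_M(s)\le2\KL(p\,\|\,q_s)$ from Lemma~\ref{lem:batch}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauge}]
(i) Take $r\equiv1$, so that $\lambda_\infty=1$. Let $s=-t\mathbf 1_A(\phi)$, where $t>0$ and $\mu(A)=\beta$. Then $\Delta_\infty=\log(1-\beta+\beta e^{-t})+\beta t\le\beta\ell(-t)$. The assumed inequality gives $c_\beta\in[-t,0]$ with
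\[
(1-\beta)\tilde\psi(c_\beta)+\beta\tilde\psi(t+c_\beta)\le\beta\ell(-t).
\]
As $\beta\to0$, the first term forces $c_\beta\to0$. The second then gives $\tilde\psi(t)\le\ell(-t)=4\psi(t/2)\le2\psi(t)$.

(ii) Partition both spaces into finitely many sets of marginal mass at most $\beta$. Some resulting rectangle $D=A\times A'$ has $p(D)>0$. For $s=\log r+t\mathbf 1_D$ with $t>0$, we have $\xi\ge0$, $\log C\le t\mathbf 1_{A'}$ and $\log C'\le t\mathbf 1_A$. Hence $\Delta_M\le\Delta_\infty\le2\beta t$. On the other hand,
\[
\KL(p\,\|\,q_s)=\log\E e^\xi-\E\xi\ge(1-\beta)t+\log p(D).
\]
Let $t\to\infty$ and then $\beta\to0$.
\end{proof}

\subsection{Controlling the normalization factor}
\begin{proof}[Proof of Theorem~\ref{thm:norm}]
(i) In the notation of \eqref{eq:inflow},
\[
4\Delta_\infty\ge2\|H-U\|^2+2\|H-W\|^2\ge\|U-W\|^2\ge\E\Var(U\mid\phi)\ge(1-\rho^2)\Var(U).
\]
Lemma~\ref{lem:center}, applied to $u=\log C(y)$, gives \eqref{eq:norm}.

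Put $z=\log(C(y)/C^*)$. The triangle inequality and Pinsker's inequality give
\[
\int|e^s/C^*-r|\,d\mu\le|e^z-1|+\sqrt{2\KL\big(p(\cdot\mid y)\,\|\,\hat q(\cdot\mid y)\big)} .
\]
By convexity of the exponential and \eqref{eq:psi}, $\min\{1,(e^z-1)^2\}\le\min\{1,(z/\log2)^2\}\le8\psi(z)$. So the left side of \eqref{eq:post} is at most $16\,\E\psi(z)+4K_{\rm post}\le36\Delta_\infty/(1-\rho^2)$.

(ii) Choose bounded $a(\phi),b(y)$ of mean zero and variance one, with correlation $\rho'\ge0$ close to $\rho$. Let $h=\rho'a+b$ and $s_\varepsilon=\log r+\varepsilon h$. Then $\log C(y)=\varepsilon\E[h\mid y]+O(\varepsilon^2)$ uniformly, and $\Var\E[h\mid y]\ge(\E[hb])^2=(1+\rho'^2)^2$. Using \eqref{eq:local} and \eqref{eq:pred},
\[
\Psi(\log C(y))\ge\frac{\varepsilon^2}{2}(1+\rho'^2)^2-O(\varepsilon^3),\qquad
\Delta_\infty(s_\varepsilon)\le\frac{\varepsilon^2}{2}(1+\rho'^2)(1-\rho'^2)+O(\varepsilon^3).
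\]
Let $\varepsilon\to0$ and then $\rho'\to\rho$. Any finite constant $\Lambda$ that works in \eqref{eq:norm} satisfies $\Lambda(1-\rho^2)\ge1+\rho^2$, which proves both claims.

(iii) The argument of $\psi$ is $m-c$, where $m$ is as in \eqref{eq:Jlow} and $c=\log C^*$. Choose $c$ as in the proof of Theorem~\ref{thm:main}, so that $\|T(\xi_1-c)\|^2\le2\Delta_M/\lambda_M$. By the change of measure in Lemma~\ref{lem:batch}, the first inequality in \eqref{eq:Jlow} gives $\E\,\ell(\xi_1-m)\le\Delta_M$ over a training batch. Lemma~\ref{lem:T} then gives $\|T(\xi_1-c)-T(m-c)\|^2\le2\Delta_M$. Conclude by the triangle inequality and $\psi=T^2/2$.
\end{proof}

\subsection{Unbounded ratios and decomposable simulators}
\begin{proof}[Proof of Theorem~\ref{thm:weak}]
(i) Choose $c$ so that $H=T_1(\xi-c)$ has mean zero. By \eqref{eq:tail} and Lemma~\ref{lem:key},
\begin{equation}\label{eq:weak}
\cE_\infty(r,H)\le2\Delta_M(s)/\gamma_M(B)+8\,p(r>B).
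\end{equation}
Now apply \eqref{eq:gibbs} and $\Var(H)=2\,\E\min\{\psi(\xi-c),\frac12\}$.

(ii) Choose $c_j$ so that $H_j=T_1(s_j-\log r-c_j)$ has mean zero. We have $\gamma_M(B)\ge1/(2B)$ for all $M$. Letting $j\to\infty$ and then $B\to\infty$ in \eqref{eq:weak} shows that $\cE_\infty(r,H_j)\to0$. With $a_j=\E[H_j\mid\phi]$, this says that $\|H_j-a_j\|\to0$ and $\|H_j-\E[H_j\mid y]\|\to0$. Hence also $\|H_j-\E[a_j\mid y]\|\to0$.

Since $|a_j|\le1$ and $L^1(\mu)$ is separable, any subsequence has a further subsequence along which $a_j$ converges weak-$*$ in $L^\infty(\mu)$. Along it, $\E[a_j\mid y]=\int a_j\,r(\cdot,y)\,d\mu$ converges boundedly for almost every $y$, to some $b(y)$. Therefore $H_j\to b(y)$ and $a_j\to b(y)$ in $L^2(p)$. So $b(y)$ is almost surely equal to a function of $\phi$. If it were not constant, one of the events $\{b(y)>t\}$ would make $p$ decomposable. It has mean zero, so $b=0$. Thus $H_j\to0$ in $L^2(p)$ along the whole sequence, which implies the claim.

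(iii) Take $s=\log r+\mathbf 1_A(\phi)$. It also equals $\log r+\mathbf 1_{A'}(y)$ almost everywhere. The column part of the loss ignores added functions of $\phi$, and the row part ignores added functions of $y$. So $\Delta_M(s)=0$, although $\xi$ is not almost surely constant.
\end{proof}

\subsection{Returning to the realizable case}
\begin{lemma}\label{lem:range}
If $w>0$, $\sup w\le R\inf w$ and $h$ is bounded, then $V(w,h)\le\Gamma_M\,\cE_M(w,h)$.
\end{lemma}
\begin{proof}
Rescale so that $1\le w\le R$. Fix $K\in[1,R]$ and put $\bar w=\min\{w,K\}$. For square-integrable $a(\phi)$ and $b(y)$, independence under $\mu\otimes\nu$ gives
\[
V(\bar w,a-b)\ge V(1,a-b)=V(1,a+b)\ge V(\bar w,a+b)/K .
\]
Standardize $a$ and $b$ under the probability law proportional to $\bar w\,(\mu\otimes\nu)$. The display shows that this law has maximal correlation at most $(K-1)/(K+1)$. Applying \eqref{eq:gibbs} to it gives $\cE_\infty(\bar w,h)\ge\frac{2}{K+1}V(\bar w,h)$.

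Each row or column of $\bar w$, divided by its mean, is at most $K$. By \eqref{eq:pair} and homogeneity, $\cE_M(\bar w,h)\ge\gamma_M(K)\,\cE_\infty(\bar w,h)$. Since $(K/R)w\le\bar w\le w$, we obtain
\[
V(w,h)\le\frac{R(K+1)}{2K\gamma_M(K)}\,\cE_M(w,h).
\]
For $K=1$ the constant is at most $2R$. For $K=\min\{R,\sqrt{M-1}\}$ we have
\[
\frac{R(K+1)}{2K}\le\frac{R+1}{2}\Big(1+\frac1{\sqrt{M-1}}\Big),\qquad\frac1{\gamma_M(K)}\le1+\frac2{\sqrt{M-1}} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Assumption~\ref{ass} gives $\sup r\le R\inf r$, so $\lambda_M\ge1/\Gamma_M$ by Lemma~\ref{lem:range}. The equality in \eqref{eq:real} follows from $Z=\E\,C(y)$.

For the inequality, replace $q$ by $e^s/Z$, which leaves the loss unchanged. For $t\in[0,1]$ put $w_t=(1-t)q+tr$ and $h_t=(r-q)/w_t$. Then $\sup w_t\le R\inf w_t$, the function $h_t$ is bounded, and $\iint w_th_t=0$. Taylor's formula gives
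\[
d(a,b)=\int_0^1(1-t)\frac{(a-b)^2}{(1-t)b+ta}\,dt .
\]
Apply it to every term on the right of \eqref{eq:J}, and use $\sum_iw_ih_i^2-(\sum_iw_ih_i)^2/\sum_iw_i=\min_c\sum_iw_i(h_i-c)^2$. For $M=\infty$, do the same with integrals in place of sums. Apply it also to $\KL(p\,\|\,q_s)=\iint d(r,q)$. The result is
\[
\Delta_M(s)=\int_0^1(1-t)\,\cE_M(w_t,h_t)\,dt,\qquad\KL(p\,\|\,q_s)=\int_0^1(1-t)\,V(w_t,h_t)\,dt .
\]
Lemma~\ref{lem:range} now proves \eqref{eq:real}.

For the lower bound, let $\phi$ and $y$ be uniform signs with $r=e^{\beta\phi y}/\cosh\beta$, where $0<\beta<1/\tau$. For $h=\phi+y$, direct computation gives $\cE_M(r,h)\le\cE_\infty(r,h)=(1-\tanh\beta)\Var(h)$. By \eqref{eq:pad} with $n=1$ and $k=2$, both $\log r$ and $s_\varepsilon=\log r+\varepsilon h$ are, up to constants, E\&E scores at temperature $\tau$ in dimension $5$. Moreover $\KL(p\,\|\,q_{s_\varepsilon})=\frac{\varepsilon^2}{2}\Var(h)+O(\varepsilon^3)$. By \eqref{eq:local}, the constant in either bound must be at least $1/(1-\tanh\beta)=(1+e^{2\beta})/2$. Let $\beta\uparrow1/\tau$.
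\end{proof}

\end{document}
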